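# On Global Stability of Non-Linear Kalman Filters for Tame Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies when a bounded error covariance prevents a non-linear Kalman filter from diverging. We consider models whose drift and measurement functions are continuously differentiable, globally Lipschitz, and *tame*. Tame functions include everything composed of algebraic operations, exponentials, and logarithms. We prove, in continuous and discrete time, that while the covariance stays bounded the filtering error is controlled by the moments of the state components that enter the model non-linearly. No contractivity, covariance inflation, small noise, or small initial error is needed. The result covers the extended Kalman filter, Gaussian assumed density filters, and unscented filters with non-negative weights and a suitably aligned matrix square root. For detectable continuous-time models whose non-linear components have bounded second moments, it gives a priori time-uniform mean square bounds. Tameness cannot be omitted: we construct a smooth, Lipschitz, contractive, and completely measured planar diffusion on which all these filters diverge at every noise level while their covariances stay bounded. A second example shows that alignment of the square root cannot be omitted either.

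## 1. Introduction

The extended Kalman filter (EKF), the Gaussian assumed density filter (ADF), and the unscented Kalman filter (UKF) return an estimate $\widehat X_t$ of a latent state $X_t$ and a matrix $P_t$ that is meant to describe the error $E_t=X_t-\widehat X_t$. For a linear model, a bound on $P_t$ gives a bound on the error. For a non-linear model, $P_t$ is computed from a linearization around the estimate, so it might remain bounded while the estimate drifts arbitrarily far from the state. A stability theory has to say when this is impossible.

Karvonen, Bonnabel, Moulines, and Särkkä [9] proved time-uniform error bounds for all these filters when the measurements are linear. Besides a bound on $P_t$, they assume that $x\mapsto f(x)-P_tSx$ is uniformly contractive. Here $f$ is the drift and $S=H^{\mathsf T}R^{-1}H$ is formed from the measurement matrix and noise covariance. As they point out, this assumption fails even for some stable linear filters, and their technique does not allow it to be relaxed substantially.

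We show that the assumption cannot simply be deleted, even when $f$ itself is contractive. For a large class of models, however, it can be replaced by a condition on the model alone. This is Euler's identity for homogeneous functions, required only asymptotically:

$$
g(x)-J_g(x)x=o(|x|)\qquad\text{as } |x|\to\infty. \tag{1.1}
$$

It says that a tangent plane of $g$ taken far away misses the origin by a negligible fraction of the distance. Consequently, a filter that has moved far from the state still has a useful linear model. Every continuously differentiable tame Lipschitz function satisfies (1.1), so the condition can usually be read off from the formulas that define the model.

### 1.1. Previous Work and Technical Aspects

**Local analysis.** The Lyapunov function $E_t^{\mathsf T}P_t^{-1}E_t$ comes from linear filtering [6], and robustness of Kalman-type estimators to small sector-bounded errors is also classical [14]. For non-linear filters the linearization error is usually assumed small or bounded by a multiple of $|E_t|^2$. This leads to local results for observers [1, 3, 11] and to stochastic statements for small noise and small initial error [12, 13]. The analysis of the UKF in [18] assumes bounds on auxiliary random matrices, and the recent time-uniform estimates for a linearized filter in [4] concern nearly affine dynamics. We use the classical Lyapunov function, but show that the linearization error is relatively small when the error is *large*.

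**Global analysis.** Del Moral, Kurtzmann, and Tugaut [5] treat the EKF with a contractive drift and $S=sI$. The examples in [9] have $S=sI$ or a particular two-dimensional structure. For ensemble filters there are global bounds under dissipation of the observed energy [16], under full and accurate observations [17], and under covariance inflation [15].

**Divergence.** The closest precedent for our first counterexample is due to Kelly, Majda, and Tong [10]. They combine a rotation, a locking map, and an ill-conditioned sensor to make discrete-time ensemble filters grow exponentially with high probability. We also use a rotation and a form of locking. Our drift is smooth and globally contractive, the sensor may be arbitrarily close to isotropic, and divergence occurs from every initialization.

**Tame functions.** Condition (1.1) is a counterpart at infinity of semismoothness, which Bolte, Daniilidis, and Lewis [2] proved for locally Lipschitz tame maps. Proposition 2.2 adapts their curve selection argument. We are not aware of an earlier use of this property in filtering.

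### 1.2. Contributions

Throughout, model functions are continuously differentiable and globally Lipschitz, and unscented filters have non-negative weights.

1. Theorems 3.2 and 4.1 bound the error on the event that the covariance has stayed below a given level. They hold under (1.1) for the EKF, the ADF, and the aligned UKF, and they allow non-linear measurements. The bounds are time-uniform if the components of the state that enter non-linearly have bounded moments.
2. Section 5 bounds the continuous-time covariance under a detectability condition. This gives a priori stability, with no tuning, for all detectable linear models, for contractive tame drifts with arbitrary tame sensors, and for classes of multistable and unstable partially observed models.
3. Theorem 6.1 gives a contractive model that violates (1.1) and on which all these filters diverge. It follows that the hypothesis $S=sI$ in [5] and [9, Section 5.1] cannot be replaced by any other positive-definite $S$.
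4. Proposition 6.3 gives a tame model on which the EKF, the ADF, and the UKF with a triangular square root are stable, while the UKF with the symmetric square root diverges almost surely.

The positive results establish non-divergence. They do not assert that the filters are close to optimal.

## 2. Non-Linear Systems and Filtering

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|Z\|_n=(\mathbb E|Z|^n)^{1/n}$. For a function $g$ with Jacobian $J_g$, let

$$
\|J_g\|=\sup_x\|J_g(x)\|,\qquad M(g)=\sup_x\,\sup_{|v|=1}v^{\mathsf T}J_g(x)v,
$$

the latter when $J_g$ is square. The function is *contractive* if $M(g)<0$.

### 2.1. Tame Functions and the Euler Condition

**Definition 2.1.** A function is *tame* if its graph is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [8]. It satisfies the *Euler condition* if (1.1) holds.

Semialgebraic functions, $\exp$, $\log$, $\arctan$, and $\tanh$ are tame. So are sums, products, quotients, and compositions of tame functions. This covers saturations, rational and Hill-type rate laws, splines with finitely many knots, Gaussian radial basis expansions, and neural networks of any depth with sigmoid or softplus activations. The sine function on the whole line is not tame.

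**Proposition 2.2.** *Every tame, continuously differentiable function $g\colon\mathbb R^d\to\mathbb R^m$ with $\|J_g\|<\infty$ satisfies the Euler condition.*

The proof is in Appendix A and works in any o-minimal structure on the real field.

### 2.2. System Description

The continuous-time model is

$$
dX_t=f(X_t)\,dt+Q^{1/2}dW_t,\qquad dY_t=h(X_t)\,dt+R^{1/2}dV_t, \tag{2.1}
$$

with $X_t\in\mathbb R^d$. The functions $f$ and $h$ are continuously differentiable with bounded Jacobians, and $Q$ and $R$ are positive-definite. The standard Brownian motions $W$, $V$ and the possibly degenerate Gaussian vector $X_0$ are independent.

We fix an orthogonal projection $\Pi$ such that each of $f$ and $h$ is the sum of a linear map and a function of $\Pi x$. We call $\Pi X_t$ the *non-linear components* of the state. The choice $\Pi=I$ is always possible, and $\Pi=0$ is possible for affine models.

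### 2.3. A Class of Kalman–Bucy Filters

A *rule* assigns to a function $g$, a point $y$, and a positive-definite $P$ a vector $\mathcal L_{y,P}(g)$ and a matrix $\mathcal J_{y,P}(g)$. The associated filter is

$$
\begin{aligned}
d\widehat X_t&=\mathcal L_{\widehat X_t,P_t}(f)\,dt+P_tH_t^{\mathsf T}R^{-1}\big(dY_t-\mathcal L_{\widehat X_t,P_t}(h)\,dt\big),\\
\partial_tP_t&=F_tP_t+P_tF_t^{\mathsf T}+Q_{\rm tu}-P_tH_t^{\mathsf T}R^{-1}H_tP_t,
\end{aligned} \tag{2.2}
$$

where $F_t=\mathcal J_{\widehat X_t,P_t}(f)$ and $H_t=\mathcal J_{\widehat X_t,P_t}(h)$. The initial values $\widehat X_0$ and $P_0>0$ are deterministic. The matrix $Q_{\rm tu}>0$ is arbitrary and may equal $Q$. The functional denoted $\mathcal R_{y,P}(g)$ in [9] is $\mathcal J_{y,P}(g)P$. We consider two kinds of rules.

**Averaging rules.** Given a centered probability measure $\nu=\nu_P$ with $\int|z|^2\nu(dz)\le\operatorname{tr}P$, set

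$$
\mathcal L_{y,P}(g)=\int g(y+z)\,\nu(dz),\qquad \mathcal J_{y,P}(g)=\int J_g(y+z)\,\nu(dz).
$$

The point mass at zero gives the EKF, and $\nu=\mathcal N(0,P)$ gives the ADF. Second-degree cubature formulas with non-negative weights, applied to both integrals, are also of this kind.

**Unscented rules.** Let $\ell\ge\sqrt d$ and let $B$ be a square matrix with $BB^{\mathsf T}=P$ and columns $b_i$. Define $\mathcal L$ as above, where $\nu$ has mass $1/(2\ell^2)$ at each of $\pm\ell b_i$ and its remaining mass at zero. Define $\mathcal J$ by

$$
\mathcal J_{y,P}(g)\,b_i=\frac{g(y+\ell b_i)-g(y-\ell b_i)}{2\ell}.
$$

Then $\mathcal J_{y,P}(g)P=\int g(y+z)z^{\mathsf T}\nu(dz)$, so (2.2) is the usual UKF.

Let $k=\dim\ker\Pi$. We call the rule *aligned* if $b_1,\dots,b_k$ span $\ker\Pi$ and, when $k<d$, the point $y$ lies in the span of $b_1,\dots,b_{k+1}$. Gram–Schmidt orthonormalization in the inner product $P^{-1}$ always produces such a root. If $\Pi$ has rank one, a triangular root in coordinates adapted to $\ker\Pi$ is aligned.

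**Definition 2.3.** A rule is *admissible* if it is an averaging rule or an aligned unscented rule.

All averaging and unscented rules are linear in $g$ and exact for affine $g$. Each has a root $B$ of $P$ such that

$$
\mathcal J_{y,P}(g)\,b_i=\bar J_i(g)\,b_i, \tag{2.3}
$$

where $\bar J_i(g)$ is an average of $J_g$. For an unscented rule the average is over the segment from $y-\ell b_i$ to $y+\ell b_i$. Summing squares gives

$$
\operatorname{tr}\big[\mathcal J_{y,P}(g)\,P\,\mathcal J_{y,P}(g)^{\mathsf T}\big]\le\|J_g\|^2\operatorname{tr}P. \tag{2.4}
$$

By a filter we mean any adapted solution of (2.2). A unique global solution exists when the coefficients are locally Lipschitz, as they are for the standard filters on $C^2$ models. Indeed, $\operatorname{tr}P_t$ grows at most exponentially by (2.3), and the argument in Appendix B keeps $P_t$ positive-definite.

## 3. Stability of Kalman–Bucy Filters

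Stack the model functions as $G=(Q_{\rm tu}^{-1/2}f,\,R^{-1/2}h)$. Write $G(x)=Ax+G_0(x)$ with $G_0=G_0\circ\Pi$, and let $L=\|J_{G_0}\|$. If $f$ and $h$ satisfy the Euler condition, then for every $\eta>0$ there is $c\ge0$ such that

$$
|G(x)-J_G(x)x|\le\eta|x|+c\qquad\text{for all }x. \tag{3.1}
$$

The analysis rests on the following global bound for the linearization error

$$
\rho(x,y,P)=G(x)-\mathcal L_{y,P}(G)-\mathcal J_{y,P}(G)(x-y).
$$

**Lemma 3.1.** *Suppose that (3.1) holds and the rule is admissible. If $\operatorname{tr}P\le\lambda_P$ and $P\ge\underline pI>0$, then for all $x$ and $y$,*

$$
|\rho(x,y,P)|\le\eta|x-y|+c_0+c_1|\Pi x|,
$$

*where*

$$
c_0=2c+(3L+\eta)\ell\sqrt{\lambda_P},\qquad c_1=(1+\kappa)L+\eta .
$$

*Here $\kappa=\ell=1$ for an averaging rule, and $\kappa=(\lambda_P/\underline p)^{1/2}$ for an unscented rule.*

The coefficient of $|x-y|$ can be made arbitrarily small, however strong the non-linearity is. The remaining terms do not involve $y$, which will be the estimate.

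Fix any level $\lambda_P\ge\operatorname{tr}P_0$ and set

$$
q=\lambda_{\min}(Q_{\rm tu}),\qquad \lambda=\frac{q}{8\lambda_P},\qquad s_h=\|R^{-1}\|\,\|J_h\|^2,\qquad \mathcal B_t=\Big\{\sup_{s\le t}\operatorname{tr}P_s\le\lambda_P\Big\}.
$$

**Theorem 3.2.** *Consider the filter (2.2) with an admissible rule for the model (2.1). Suppose that $f$ and $h$ are tame or, more generally, satisfy the Euler condition. Then there are constants $\tau,c_0,c_1$ such that, for every $t\ge0$ and integer $n\ge1$, we have the **moment bound***

$$
\|1_{\mathcal B_t}E_t\|_{2n}^2\le\lambda_P\bigg[e^{-\lambda t}\|P_0^{-1/2}E_0\|_{2n}^2+\frac{2n\tau+4\big(c_0+c_1\sup_{s\le t}\|\Pi X_s\|_{2n}\big)^2}{\lambda}\bigg]. \tag{3.2}
$$

*If in addition*

$$
\sup_{t\ge0}\,\sup_{n\ge1}\,n^{-1/2}\|\Pi X_t\|_{2n}<\infty, \tag{3.3}
$$

*then there is $C$ such that, for every $t\ge0$ and $\delta>0$, we have the **concentration inequality***

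$$
\mathbb P\big[\,|E_t|^2\ge C(1+\delta)\ \text{ and }\ \mathcal B_t\,\big]\le e^{-\delta}. \tag{3.4}
$$

The lemma is proved in Appendix A and the theorem in Appendix B.

**Constants.** Choose $0<\underline p\le\lambda_{\min}(P_0)$ with

$$
16\|J_f\|^2\lambda_P\,\underline p\le q^2,\qquad 4s_h\lambda_P\,\underline p\le q. \tag{3.5}
$$

Then $\tau=\operatorname{tr}(Q)/\underline p+s_h\lambda_P$, and $c_0,c_1$ are given by Lemma 3.1 for any $\eta\le\sqrt q/(4\lambda_P)$ for which (3.1) holds. The proof needs (3.1) only for this one value of $\eta$.

**Error covariance.** The theorem assumes nothing about observability or the behavior of $P_t$. It is noted in [9] that checking a covariance bound on a single run does not establish mean square stability. Inequality (3.4) says what such a check does provide: a run that passes it and has a large error at time $t$ is exponentially unlikely, uniformly in $t$.

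**Non-linear components.** Some control of the signal is necessary. Take $h=0$, $f(x)=x-2\tanh x$, and $\widehat X_0=0$. The EKF then stays at zero with bounded $P_t$, while the signal escapes to infinity. The linear components, on the other hand, may grow exponentially. A sufficient condition for (3.3) is

$$
\langle\Pi x,f(x)\rangle\le b-a|\Pi x|^2\qquad\text{for some }a,b>0\text{ and all }x. \tag{3.6}
$$

This follows by applying Lemma B.1 to $|\Pi X_t|^2$.

## 4. Discrete-Time Models and Filters

Let $W_k$ and $V_k$ be independent standard Gaussian vectors, and consider

$$
X_k=f(X_{k-1})+Q^{1/2}W_k,\qquad Y_k=h(X_k)+R^{1/2}V_k,
$$

with the other conventions of Section 2.2. The prediction step is

$$
\widehat X_k^-=\mathcal L_{\widehat X_{k-1},P_{k-1}}(f),\qquad P_k^-=F_kP_{k-1}F_k^{\mathsf T}+Q_k,
$$

where $F_k=\mathcal J_{\widehat X_{k-1},P_{k-1}}(f)$. The update step is

$$
\widehat X_k=\widehat X_k^-+K_k\big(Y_k-\mathcal L_{\widehat X_k^-,P_k^-}(h)\big),\qquad P_k=(I-K_kH_k)P_k^-,
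$$

where $H_k=\mathcal J_{\widehat X_k^-,P_k^-}(h)$ and $K_k=P_k^-H_k^{\mathsf T}(H_kP_k^-H_k^{\mathsf T}+R_k)^{-1}$.

We allow any random matrices $Q_k\ge Q_{\rm tu}$ and $R_k\ge R$. The EKF has equality in both. In the ADF and the UKF the differences are the covariances of the linear regression residuals.

Fix $\lambda_P\ge\max\{\operatorname{tr}P_0,q\}$. Let $\lambda=q/(8\lambda_P)$ and $\mathcal B_k=\{\max_{1\le j\le k}\operatorname{tr}P_j^-\le\lambda_P\}$.

**Theorem 4.1.** *Suppose that the rule is admissible and that $f$ and $h$ satisfy the Euler condition. Then, for all $k\ge1$ and $n\ge1$,*

$$
\|1_{\mathcal B_k}E_k\|_n\le\sqrt{\lambda_P}\bigg[(1-2\lambda)^k\|P_0^{-1/2}E_0\|_n+\frac{w_n+3c_0+3c_1\max_{j\le k}\|\Pi X_j\|_n}{2\lambda}\bigg].
$$

*Here $w_n=2\|Q_{\rm tu}^{-1/2}Q^{1/2}W_1\|_n+\|V_1\|_n$, and $c_0,c_1$ are given by Lemma 3.1 with*

$$
\eta=\lambda/\sqrt{\lambda_P},\qquad \underline p=\min\{\lambda_{\min}(P_0),\,q/(1+s_h\lambda_P)\}.
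$$

*If (3.3) holds in discrete time, then so does (3.4).*

The proof is in Appendix C.

Suppose that $h(x)=Hx$ with $H$ injective. Then the EKF, the ADF, and the UKF satisfy $P_k\le(H^{\mathsf T}R^{-1}H)^{-1}$ and $\operatorname{tr}P_k^-\le\|J_f\|^2\operatorname{tr}P_{k-1}+\operatorname{tr}Q_{\rm tu}$ for $k\ge1$. In this case $\mathcal B_k$ has probability one for an explicit $\lambda_P$.

## 5. Example Models

We call the model (2.1) *detectable* if there are a matrix $K$, a positive-definite $\Theta$, and $\alpha>0$ such that

$$
v^{\mathsf T}\Theta\big[J_f(x)-KJ_h(x)\big]v\le-\alpha\,v^{\mathsf T}\Theta v\qquad\text{for all }x,v. \tag{5.1}
$$

For linear models this is the usual notion. The filter does not use $K$ or $\Theta$.

**Proposition 5.1.** *Under (5.1), every averaging or unscented filter satisfies*

$$
\sup_{t\ge0}\operatorname{tr}P_t\le\lambda_P:=\frac1{\lambda_{\min}(\Theta)}\bigg(\operatorname{tr}(\Theta P_0)+\frac{\operatorname{tr}[\Theta(Q_{\rm tu}+KRK^{\mathsf T})]}{2\alpha}\bigg).
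$$

*Suppose also that the rule is admissible and $f,h$ satisfy the Euler condition. Then Theorem 3.2 holds with $\mathbb P(\mathcal B_t)=1$. In particular, $\sup_t\mathbb E|\Pi X_t|^2<\infty$ implies $\sup_t\mathbb E|E_t|^2<\infty$.*

*Proof.* Completing the square gives

$$
-P_tH_t^{\mathsf T}R^{-1}H_tP_t\le KRK^{\mathsf T}-KH_tP_t-P_tH_t^{\mathsf T}K^{\mathsf T}.
$$

By (2.3) and (5.1),

$$
\operatorname{tr}[\Theta(F_t-KH_t)P_t]=\sum_ib_i^{\mathsf T}\Theta\,\bar J_i(f-Kh)\,b_i\le-\alpha\operatorname{tr}(\Theta P_t).
$$

Hence $\partial_t\operatorname{tr}(\Theta P_t)\le-2\alpha\operatorname{tr}(\Theta P_t)+\operatorname{tr}[\Theta(Q_{\rm tu}+KRK^{\mathsf T})]$, and Grönwall's inequality applies. ∎

With $\Pi=0$, this covers every detectable linear model. In the next three examples both (5.1) and (3.6) hold. Every admissible filter therefore satisfies time-uniform moment and concentration bounds, for all noise covariances and initializations and with $Q_{\rm tu}=Q$ allowed.

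### 5.1. Contractive Dynamics with Arbitrary Sensors

Let $f$ be tame and contractive, and let $h$ be any tame Lipschitz function. Take $K=0$ and $\Theta=\Pi=I$. Thus for tame models the requirement $S=sI$ of [5] and [9, Section 5.1] disappears, as does linearity of the measurements.

### 5.2. Multistable Networks

Let $f(x)=-x+C\tanh(x)$, with $\tanh$ applied componentwise, and let $h(x)=Hx$ select some of the coordinates. Suppose that the principal submatrix of $C$ on the unmeasured coordinates has norm less than one. All other entries are arbitrary, so the drift may have many attractors.

The form $v^{\mathsf T}J_f(x)v$ is uniformly negative-definite on $\ker H$. By Young's inequality, (5.1) holds with $\Theta=I$ and $K=\beta H^{\mathsf T}$ for large $\beta$. Condition (3.6) holds with $\Pi=I$.

### 5.3. Integrated Velocity Models

Split the state into two blocks, $x=(x_1,x_2)$, and let

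$$
f(x)=\big(A_1x_1+g_1(x_2),\ g_2(x_2)\big),\qquad h(x)=H_1x_1.
$$

Suppose that $(A_1,H_1)$ is detectable, $g_2$ is contractive, and $g_1,g_2$ satisfy the Euler condition. The matrix $A_1$ may be unstable.

Let $\Pi$ project onto $x_2$, and let $K_1,\Theta_1$ satisfy (5.1) for the pair $(A_1,H_1)$. Then (5.1) holds for the full model with $K=(K_1^{\mathsf T},0)^{\mathsf T}$ and $\Theta=\operatorname{diag}(\Theta_1,\beta I)$ for large $\beta$.

This class contains the integrated velocity model simulated in [9]. Its non-linearity $g(x)=x+x\sin x/(1+x^2)$ is not tame, but $g(x)-xg'(x)$ is bounded.

## 6. Examples of Divergence

### 6.1. A Contractive Model That Is Not Tame

Let $d=2$, $h(x)=Hx$ with $H$ invertible, and $S=H^{\mathsf T}R^{-1}H$. Suppose that in some orthonormal basis

$$
\frac{\operatorname{tr}Q}{\operatorname{tr}S}\,S_{12}^2>Q_{12}S_{12}+\frac12Q_{11}S_{11}. \tag{6.1}
$$

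For example, take $Q=H=I$ and $R=\operatorname{diag}(1,9)$. In the basis rotated by $\pi/4$, the condition reads $16/45>5/18$.

**Theorem 6.1.** *Under (6.1) there is a smooth drift $f$, with $f(0)=0$, $M(f)<0$, and bounded derivatives of every positive order, that has the following property. Let $\sigma>0$, and let both the model and the filter use the covariances $\sigma^2Q$ and $\sigma^2R$. Then, for every averaging or unscented filter and every initialization:*

1. *$P_t$ stays in a deterministic compact set of positive-definite matrices;*
2. *$|E_t|\to\infty$ in probability;*
3. *for some $\gamma>0$, the event $\liminf_{t\to\infty}t^{-1}\log|E_t|\ge\gamma$ has positive probability. In particular, $\mathbb E|E_t|^2$ grows exponentially.*

The drift is a fast, weakly damped rotation, with an additional strong contraction in a thin band around an expanding spiral. Inside the band the covariance becomes a long, slightly tilted ellipse. Because the sensor is not isotropic, the measurement correction then has an outward component, and on average this exceeds the damping. The proof is in Appendix D.

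The theorem allows $E_0=0$ and arbitrarily small $\sigma$. Hence the hypotheses familiar from [12, 13] (bounded derivatives, two-sided covariance bounds, small noise, and small initial error) do not imply an infinite-horizon mean square bound for the model (2.1).

**Corollary 6.2.** *Fix a linear sensor with $S>0$, in any dimension. The EKF with $Q_{\rm tu}=Q$ has time-uniformly bounded mean square error for every $Q>0$, every smooth Lipschitz contractive drift, and every initialization if and only if $S=sI$ for some $s>0$.*

*Proof.* Sufficiency is proved in [9, Section 5.1], following [5].

If $S\ne sI$, take the plane spanned by two eigenvectors of $S$ with distinct eigenvalues. Choose an orthonormal basis of this plane in which $S_{12}\ne0$. Then (6.1) holds in the plane for $Q=\operatorname{diag}(q_1,1)$ with $q_1$ small. Use the drift of Theorem 6.1 there. On the orthogonal complement use $f(x)=-x$ and $Q=I$. With a block-diagonal $P_0$ the filter decouples, and its planar part diverges. ∎

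### 6.2. An Unscented Filter That Is Not Aligned

Fix $\ell\ge\sqrt2$. In the plane introduce the orthonormal coordinates $u=(4x_1-3x_2)/5$ and $v=(3x_1+4x_2)/5$. Choose $a_1,a_2$ so that the odd bounded function $\phi(v)=(a_1v+a_2v^3)/(1+v^4)$ satisfies

$$
\phi(3\ell/5)=-8\ell/5,\qquad \phi(4\ell/5)=6\ell/5.
$$

Consider the tame model

$$
du_t=\big(u_t+\phi(v_t)\big)dt+dW_t^u,\qquad dv_t=-\tfrac12v_t\,dt+dW_t^v,\qquad dY_t=u_t\,dt+dV_t,
$$

with $X_0\sim\mathcal N(0,I)$. The filters use the correct values $\widehat X_0=0$ and $P_0=Q_{\rm tu}=I$.

**Proposition 6.3.** *For this model the EKF, the ADF, and the aligned UKF have time-uniformly bounded error moments. The UKF run in the coordinates $(x_1,x_2)$ with the symmetric root satisfies $\liminf_{t\to\infty}t^{-1}\log|E_t|\ge3/4$ almost surely.*

*Proof.* The first claim is a case of Section 5.3.

For the second, express everything in the coordinates $(u,v)$. Suppose that $\hat v=0$ and $P=\operatorname{diag}(p,1)$. The columns of the symmetric root are $b_1=(4\sqrt p,3)/5$ and $b_2=(-3\sqrt p,4)/5$. Hence $\mathcal L(\phi)=0$ and

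$$
\mathcal J(\phi)P=-\tfrac85b_1^{\mathsf T}+\tfrac65b_2^{\mathsf T}=(-2\sqrt p,\,0).
$$

The rule thus attributes to $\phi$ a negative slope in $u$, although $\phi$ does not depend on $u$. By uniqueness, the solution of (2.2) has $\hat v_t=0$ and $P_t=\operatorname{diag}(p_t,1)$, where

$$
\partial_tp_t=2-(1-p_t)^2-4\sqrt{p_t},\qquad p_0=1.
$$

The right-hand side is negative on $[1/4,1]$ and positive at zero. So $p_t$ decreases to a limit in $(0,1/4)$.

The error in $u$ obeys

$$
dE_t^u=\big[(1-p_t)E_t^u+\phi(v_t)\big]dt+dW_t^u-p_t\,dV_t.
$$

Therefore $\exp\big(-\int_0^t(1-p_s)\,ds\big)E_t^u$ converges almost surely. The limit is $u_0$ plus a variable independent of $u_0$, so it is almost surely non-zero. ∎

## 7. Conclusions and Discussion

For tame Lipschitz models whose non-linear components have bounded moments, an admissible Kalman filter cannot diverge while its covariance stays bounded. In continuous time, detectability then gives stability without tuning. Theorem 6.1 shows that such a statement cannot be derived from boundedness of the derivatives alone. Proposition 6.3 shows that the EKF, the ADF, and the UKF, which admit a common analysis under the contractivity assumption of [9], can behave differently without it.

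The bounds grow with the size of the non-linear components, so they do not prevent a filter from spending long periods near the wrong attractor. They also do not cover superlinear drifts or large periodic non-linearities, such as that of the pendulum.

## Appendix A. The Euler Condition and the Linearization Error

We use three standard facts about o-minimal structures [7]:

- Derivatives, and sets described by first-order formulas in definable objects, are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of non-empty sets has a definable selection.
- A definable real function on a half-line is eventually continuously differentiable and monotone.

*Proof of Proposition 2.2.* Let $\psi$ be a definable real function with $\psi(r)=O(r)$ as $r\to\infty$. Its derivative is eventually monotone, so it has a limit in $[-\infty,\infty]$. The quotient $\psi(r)/r$ has the same limit, which is therefore finite. Thus

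$$
\psi'(r)-\psi(r)/r\to0. \tag{A.1}
$$

Suppose that (1.1) fails. Then for some $\eta>0$ the definable set $\{x:|g(x)-J_g(x)x|\ge\eta|x|\}$ is unbounded. The norms of its elements fill a half-line, so the set contains a definable curve $x(r)$ with $|x(r)|=r$. For large $r$ the chain rule gives

$$
\frac{g(x(r))-J_g(x(r))x(r)}{r}=\bigg[\frac{g(x(r))}{r}-(g\circ x)'(r)\bigg]+J_g(x(r))\bigg[x'(r)-\frac{x(r)}{r}\bigg].
$$

Both brackets tend to zero by (A.1), and $J_g$ is bounded. But the left-hand side has norm at least $\eta$, a contradiction. ∎

*Proof of Lemma 3.1.* Rules are exact for linear maps, so we may replace $G$ by $G_0$ in $\rho$. If $\Pi=0$, then $\rho=0$. Assume therefore that $k=\dim\ker\Pi<d$.

The function $D(x)=G_0(x)-J_{G_0}(x)x$ equals $G(x)-J_G(x)x$ and satisfies $D=D\circ\Pi$. Hence $|D(x)|\le\eta|\Pi x|+c$, and in particular $|G_0(0)|\le c$. Abbreviate $\mathcal L=\mathcal L_{y,P}(G_0)$ and $\mathcal J=\mathcal J_{y,P}(G_0)$. Then

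$$
\rho=[G_0(x)-\mathcal Jx]-[\mathcal L-\mathcal Jy].
$$

Every Jacobian of $G_0$ vanishes on $\ker\Pi$. So does $\mathcal J$; for an unscented rule this follows from alignment and (2.3). Moreover $\|\mathcal J\|\le\kappa L$, which for an unscented rule follows from (2.4). Therefore

$$
|G_0(x)-\mathcal Jx|\le c+(1+\kappa)L|\Pi x|.
$$

Next, there is a probability measure $\nu'$ such that

$$
\mathcal Jy=\int J_{G_0}(y+z)\,y\,\nu'(dz),\qquad \int|z|\,\nu'(dz)\le\ell\sqrt{\lambda_P}.
$$

For an averaging rule take $\nu'=\nu$. For an aligned rule, $y$ is a multiple of $b_{k+1}$ modulo $\ker\Pi$, and we take $\nu'$ uniform on the segment between $\pm\ell b_{k+1}$. It follows that

$$
\mathcal L-\mathcal Jy=\mathcal L-G_0(y)+\int\big[G_0(y)-G_0(y+z)+J_{G_0}(y+z)z+D(y+z)\big]\nu'(dz).
$$

Since $|\mathcal L-G_0(y)|\le L\sqrt{\lambda_P}$ and $\ell\ge1$,

$$
|\mathcal L-\mathcal Jy|\le(3L+\eta)\ell\sqrt{\lambda_P}+\eta|\Pi y|+c.
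$$

The inequality $|\Pi y|\le|\Pi x|+|x-y|$ completes the proof. ∎

## Appendix B. Proof of Theorem 3.2

We begin with a stopped variant of the moment estimates used in [5, 9].

**Lemma B.1.** *Let $U_t\ge0$ be an Itô process with local martingale part $M_t$. Let $\xi_t\ge0$ be progressively measurable, and let $\lambda,\tau>0$. Suppose that, up to a stopping time $T$,*

$$
dU_t\le(-2\lambda U_t+\xi_t+\tau)\,dt+dM_t,\qquad d\langle M\rangle_t\le4\tau U_t\,dt.
$$

*Then, for every integer $n\ge1$,*

$$
\|1_{\{t\le T\}}U_t\|_n\le e^{-\lambda t}\|U_0\|_n+\lambda^{-1}\Big(2n\tau+\sup_{s\le t}\|\xi_s\|_n\Big).
$$

*Proof.* Put $u_t=(\xi_t+2n\tau)/\lambda$. By Itô's formula and Young's inequality, the drift of $U_t^n$ is at most

$$
-2n\lambda U_t^n+n\lambda U_t^{n-1}u_t\le-n\lambda U_t^n+\lambda u_t^n.
$$

Localization and Fatou's lemma give

$$
\mathbb E\big[e^{n\lambda(t\wedge T)}U_{t\wedge T}^n\big]\le\mathbb EU_0^n+e^{n\lambda t}\sup_{s\le t}\mathbb Eu_s^n.
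$$

Restrict the left-hand side to $\{t\le T\}$, divide by $e^{n\lambda t}$, and take $n$th roots. ∎

*Proof of Theorem 3.2.* Let $T=\inf\{t:\operatorname{tr}P_t>\lambda_P\}$, so that $\mathcal B_t=\{t\le T\}$. All estimates below are for $t\le T$.

We first show that $P_t\ge\underline pI$. Let $v$ be a unit eigenvector of $P_t$ with eigenvalue $p\le\underline p$. By (2.4) and (3.5),

$$
v^{\mathsf T}(\partial_tP_t)v\ge q-2\|J_f\|\sqrt{\lambda_Pp}-s_h\lambda_Pp\ge q/4>0.
$$

Hence there can be no first time at which $\lambda_{\min}(P_t)$ reaches a given level in $(0,\underline p)$.

Split $\rho_t=\rho(X_t,\widehat X_t,P_t)$ into its blocks $(\rho_t^f,\rho_t^h)$. The error satisfies

$$
\begin{aligned}
dE_t={}&\big[(F_t-P_tH_t^{\mathsf T}R^{-1}H_t)E_t+Q_{\rm tu}^{1/2}\rho_t^f-P_tH_t^{\mathsf T}R^{-1/2}\rho_t^h\big]dt\\
&+Q^{1/2}dW_t-P_tH_t^{\mathsf T}R^{-1/2}dV_t.
\end{aligned}
$$

Set $U_t=E_t^{\mathsf T}P_t^{-1}E_t$ and $\zeta_t=(Q_{\rm tu}^{1/2}P_t^{-1}E_t,\,-R^{-1/2}H_tE_t)$. In Itô's formula the terms containing $F_t$ cancel against those in $\partial_tP_t^{-1}$, leaving

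$$
dU_t=\big[-|\zeta_t|^2+2\langle\zeta_t,\rho_t\rangle+\tau_t\big]dt+dM_t.
$$

By (2.4), $\tau_t=\operatorname{tr}(P_t^{-1}Q)+\operatorname{tr}(R^{-1}H_tP_tH_t^{\mathsf T})\le\tau$. The quadratic variation satisfies

$$
d\langle M\rangle_t=4\big(|Q^{1/2}P_t^{-1}E_t|^2+|R^{-1/2}H_tE_t|^2\big)dt\le4\tau U_t\,dt.
$$

Since $P_t\le\lambda_PI$, we have $|\zeta_t|^2\ge8\lambda U_t$ and $|E_t|^2\le\lambda_PU_t$. Put $\xi_t=4(c_0+c_1|\Pi X_t|)^2$. Lemma 3.1 and the choice of $\eta$ give

$$
2|\rho_t|^2\le4\eta^2\lambda_PU_t+\xi_t\le2\lambda U_t+\xi_t.
$$

Consequently

$$
-|\zeta_t|^2+2\langle\zeta_t,\rho_t\rangle\le-\tfrac12|\zeta_t|^2+2|\rho_t|^2\le-2\lambda U_t+\xi_t,
$$

and (3.2) follows from Lemma B.1.

Suppose that (3.3) holds. Since $E_0$ is Gaussian, the right-hand side of (3.2) is at most $C'n$, with $C'$ independent of $t$ and $n$. Markov's inequality with $n=\lceil\delta\rceil$ gives (3.4) with $C=eC'$. ∎

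## Appendix C. Proof of Theorem 4.1

Work on $\mathcal B_k$ and let $1\le j\le k$. We have $P_j\le P_j^-$ and $qI\le P_j^-\le\lambda_PI$. By (2.4),

$$
P_j^{-1}=(P_j^-)^{-1}+H_j^{\mathsf T}R_j^{-1}H_j\le(1+s_h\lambda_P)(P_j^-)^{-1}.
$$

Thus Lemma 3.1 applies at every step with the stated $\underline p$.

Let $E_j^-=X_j-\widehat X_j^-$. Then

$$
\begin{aligned}
E_j^-&=F_jE_{j-1}+Q_{\rm tu}^{1/2}\rho^f(X_{j-1},\widehat X_{j-1},P_{j-1})+Q^{1/2}W_j,\\
E_j&=(I-K_jH_j)E_j^--K_jR^{1/2}\big[\rho^h(X_j,\widehat X_j^-,P_j^-)+V_j\big].
\end{aligned}
$$

The covariances satisfy $Q_{\rm tu}\le P_j^-$ and

$$
\begin{aligned}
F_jP_{j-1}F_j^{\mathsf T}&\le(1-8\lambda)P_j^-,\\
(I-K_jH_j)P_j^-(I-K_jH_j)^{\mathsf T}+K_jRK_j^{\mathsf T}&\le P_j,
\end{aligned}
$$

the last by the Joseph form of the update.

Define $N_j=|P_j^{-1/2}E_j|$, $N_j^-=|(P_j^-)^{-1/2}E_j^-|$, and $\xi_j=c_0+c_1|\Pi X_j|$. Since $\sqrt{1-8\lambda}\le1-4\lambda$ and $\eta\sqrt{\lambda_P}=\lambda$, the relations above and Lemma 3.1 yield

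$$
\begin{aligned}
N_j^-&\le(1-3\lambda)N_{j-1}+\xi_{j-1}+|Q_{\rm tu}^{-1/2}Q^{1/2}W_j|,\\
N_j&\le(1+\lambda)N_j^-+\xi_j+|V_j|.
\end{aligned}
$$

As $\lambda\le1/8$, these combine to

$$
N_j\le(1-2\lambda)N_{j-1}+2\xi_{j-1}+\xi_j+2|Q_{\rm tu}^{-1/2}Q^{1/2}W_j|+|V_j|.
$$

Iteration and Minkowski's inequality prove the moment bound. The concentration inequality follows as in Appendix B. ∎

## Appendix D. Proof of Theorem 6.1

### D.1. An Attracting Spiral for the Noise-Free Filter

**Lemma D.1.** *Under (6.1) there are $\Delta>0$ and a smooth vector field $f_\infty$ on $\mathbb R^2\setminus\{0\}$, with $f_\infty(e^\Delta x)=e^\Delta f_\infty(x)$, such that the following hold.*

*(a) On $\{|x|\ge2\}$, the field $f_\infty$ agrees with a smooth $f\colon\mathbb R^2\to\mathbb R^2$ that has $f(0)=0$ and $M(f)<0$.*

*(b) The system*

$$
\partial_tx=f_\infty(x)-PSx,\qquad \partial_tP=J_{f_\infty}(x)P+PJ_{f_\infty}(x)^{\mathsf T}+Q-PSP \tag{D.1}
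$$

*has a solution with $P_t^*>0$ and $(x^*_{t+T_0},P^*_{t+T_0})=(e^\Delta x_t^*,P_t^*)$ for some $T_0>0$. When $x$ is identified with $e^\Delta x$, this solution is an asymptotically stable periodic orbit.*

*Proof.* Let $\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $O_\theta=e^{\theta\Omega}$, and write $Z^\theta=O_\theta^{\mathsf T}ZO_\theta$ for a matrix $Z$. In this proof $Q_{ij}$ and $S_{ij}$ are the entries of $Q^\theta$ and $S^\theta$, and a prime denotes $d/d\theta$. Condition (6.1) holds for some $\theta$.

*Step 1: Strength of the contraction.* Put $p_*=(\operatorname{tr}Q/\operatorname{tr}S)^{1/2}$. Given a smooth, positive, $2\pi$-periodic function $\mu$, let $a_*>0$ and $b_*$ be the periodic solutions of

$$
a_*'=-2\mu a_*+Q_{11},\qquad b_*'=-\mu b_*+Q_{12}-p_*^2S_{12}.
$$

We claim that $\mu$ can be chosen so that

$$
\Gamma:=-\frac1{2\pi}\int_0^{2\pi}(a_*S_{11}+b_*S_{12})\,d\theta>0.
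$$

Take $\mu=n/w$, with $w$ smooth, positive, and periodic. The function $z=na_*-wQ_{11}/2$ is the periodic solution of $z'=-(2n/w)z-(wQ_{11}/2)'$. Hence $z=O(1/n)$ uniformly. In the same way, $nb_*\to w(Q_{12}-p_*^2S_{12})$ as $n\to\infty$. Therefore

$$
2\pi n\Gamma\to\int_0^{2\pi}w\,\big(p_*^2S_{12}^2-Q_{12}S_{12}-\tfrac12Q_{11}S_{11}\big)\,d\theta.
$$

The limit is positive if $w$ is concentrated near an angle at which (6.1) holds. Fix such a $\mu$, and put $\bar\mu=\int_0^{2\pi}\mu\,d\theta$.

*Step 2: Equations near a spiral.* Let $\varepsilon>0$ be small, and let $j(\theta)$ be a smooth periodic function to be chosen. In polar coordinates $(r,\theta)$, with $\theta\in\mathbb R$, define

$$
\varphi=\log r-\varepsilon^2\int_0^\theta j,\qquad m=(1,-\varepsilon^2j)^{\mathsf T},\qquad u(x)=\mu(\theta)\,r\,O_\theta m.
$$

The field $u$ is homogeneous of degree one, and $\nabla\varphi=O_\theta m/r$. Near the spiral $\varphi=0$ we take $f_\infty=g/\varepsilon$, where

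$$
g(x)=A_\varepsilon x-\varphi\,u(x),\qquad A_\varepsilon=\Omega-\tfrac12\varepsilon^2\Gamma I.
$$

Its Jacobian satisfies $J_g^\theta=A_\varepsilon-\mu mm^{\mathsf T}-\varphi J_u^\theta$.

Introduce variables $(p,a,b,\psi)$ by

$$
P^\theta=\begin{pmatrix}\varepsilon a&\varepsilon b\\ \varepsilon b&p\end{pmatrix},\qquad \varphi=\varepsilon^2\psi,
$$

and set

$$
\alpha=-\tfrac12\Gamma-aS_{11}-bS_{12},\qquad \beta=1-\varepsilon pS_{12}-\varepsilon^2bS_{11}.
$$

Let a dot denote differentiation with respect to $t/\varepsilon$. Then (D.1) becomes

$$
\dot r/r=\varepsilon^2(\alpha-\mu\psi),\qquad \dot\theta=\beta+\varepsilon^4\mu\psi j,
$$

$$
(P^\theta)^{\boldsymbol\cdot}=DP^\theta+P^\theta D^{\mathsf T}+\varepsilon(Q^\theta-P^\theta S^\theta P^\theta),
$$

where

$$
D=J_g^\theta-\dot\theta\,\Omega=\begin{pmatrix}-\mu&-\varepsilon pS_{12}\\ \varepsilon pS_{12}&0\end{pmatrix}+O(\varepsilon^2).
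$$

Taking $\theta$ as the independent variable, we obtain

$$
\begin{aligned}
p'&=\varepsilon(Q_{22}-p^2S_{22})+O(\varepsilon^2),\\
a'&=-2\mu a+Q_{11}+O(\varepsilon),\\
b'&=-\mu b+Q_{12}-p^2S_{12}+O(\varepsilon),\\
\psi'&=\frac{\alpha-\mu\psi}{\beta+\varepsilon^4\mu\psi j}-j.
\end{aligned} \tag{D.2}
$$

Here $O(\varepsilon^i)$ means $\varepsilon^i$ times a function of $(\varepsilon,\theta,p,a,b,\psi,j,j')$ that is smooth near $\varepsilon=0$ and periodic in $\theta$. The derivative $j'$ enters only through $\varphi J_u$, so it is absent when $\psi=0$.

*Step 3: Choice of the spiral.* Substitute $\psi=0$ and $j=\alpha/\beta$ in the first three equations of (D.2). This gives a closed periodic system for $(p,a,b)$ that is smooth in $\varepsilon$.

Consider the increments of its solution over $[0,2\pi]$ as functions of the initial value, and divide the increment of $p$ by $\varepsilon$. The resulting map extends smoothly to $\varepsilon=0$, where its first component is $\pi(\operatorname{tr}Q-p^2\operatorname{tr}S)$. At $\varepsilon=0$ the map vanishes at $(p_*,a_*(0),b_*(0))$. Its Jacobian there is triangular, with the non-zero diagonal entries

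$$
-2\pi p_*\operatorname{tr}S,\qquad e^{-2\bar\mu}-1,\qquad e^{-\bar\mu}-1.
$$

The implicit function theorem gives a periodic solution that is smooth in $\varepsilon$ and equals $(p_*,a_*,b_*)$ at $\varepsilon=0$.

Define $j=j_\varepsilon(\theta)$ to be $\alpha/\beta$ evaluated along this solution. With this fixed function $j$, the full system (D.2) is smooth in $\varepsilon$ and has a periodic solution with $\psi=0$. The mean of $j_0$ is $\Gamma/2$, so for small $\varepsilon>0$,

$$
\Delta:=\varepsilon^2\int_0^{2\pi}j_\varepsilon\,d\theta>0.
$$

Also $P>0$ along the solution, because $p_*>0$, $a_*>0$, and $\det P=\varepsilon ap-\varepsilon^2b^2$.

*Step 4: Stability.* The monodromy matrix of (D.2) along this solution is smooth in $\varepsilon$. At $\varepsilon=0$ it is lower triangular, with diagonal $(1,e^{-2\bar\mu},e^{-\bar\mu},e^{-\bar\mu})$. By the first equation of (D.2), its first row is

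$$
(1-2\pi\varepsilon p_*\operatorname{tr}S,\ 0,\ 0,\ 0)+O(\varepsilon^2).
$$

The eigenvalue near one is simple, and it has an eigenvector that is smooth in $\varepsilon$ with first component one. This eigenvalue therefore equals $1-2\pi\varepsilon p_*\operatorname{tr}S+O(\varepsilon^2)$. For small $\varepsilon>0$, all four eigenvalues lie in the open unit disc. Fix such an $\varepsilon$.

*Step 5: A contractive extension.* Given $\delta>0$, choose a smooth $\Delta$-periodic function $\chi$ such that

$$
\chi(\varphi)=\varphi\ \text{ near zero},\qquad |\chi|\le\delta,\qquad \chi'\ge-\delta.
$$

Such a function rises with slope one on a short interval and descends slowly elsewhere. Define

$$
f_\infty(x)=\varepsilon^{-1}\big[A_\varepsilon x-\chi(\varphi)u(x)\big].
$$

Increasing $\theta$ by $2\pi$ changes $\varphi$ by $-\Delta$, and multiplying $r$ by $e^\Delta$ changes it by $\Delta$. Hence $f_\infty$ is well defined and has the required scaling property. It agrees with $g/\varepsilon$ near the spiral, so (b) follows from Steps 3 and 4.

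Let $0\le\omega\le1$ be smooth, equal to zero for $|x|\le1$ and to one for $|x|\ge2$. Set $f(x)=\varepsilon^{-1}[A_\varepsilon x-\chi(\varphi)\omega(x)u(x)]$. Then

$$
\varepsilon J_f=A_\varepsilon-\frac{d\chi}{d\varphi}\,\omega\mu\,(O_\theta m)(O_\theta m)^{\mathsf T}-\chi J_{\omega u}.
$$

The functions $\mu$, $m$, and $J_{\omega u}$ are bounded and do not depend on $\delta$. Thus $\varepsilon M(f)\le-\varepsilon^2\Gamma/2+C\delta$, which is negative for small $\delta$. ∎

### D.2. The Stochastic Filter

Take $f$ from Lemma D.1. By the scaling property, its derivatives of order $i$ are $O(|x|^{1-i})$ at infinity. In particular, they are bounded for $i\ge1$, and

$$
\|J_f(y+z)-J_f(y)\|\le C|z|/|y|\qquad\text{for }|y|\ge4\text{ and all }z. \tag{D.3}
$$

From now on, $P_t$ denotes the filter covariance divided by $\sigma^2$. By Proposition 5.1 with $K=0$ and the lower bound in Appendix B, it stays in a deterministic compact set $\mathcal K$ of positive-definite matrices. Neither bound uses the Euler condition or alignment. This proves claim 1.

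By (2.3) and (D.3), the filter satisfies

$$
\begin{aligned}
d\widehat X_t&=\big[f(\widehat X_t)-P_tS\widehat X_t+P_tSX_t+O(1)\big]dt+dN_t,\\
\partial_tP_t&=F_tP_t+P_tF_t^{\mathsf T}+Q-P_tSP_t,\qquad F_t=J_f(\widehat X_t)+O\big((1+|\widehat X_t|)^{-1}\big),
\end{aligned} \tag{D.4}
$$

where $dN_t=\sigma P_tH^{\mathsf T}R^{-1/2}dV_t$ and the implied constants are deterministic. Let $(\mathcal F_t)$ be the filtration generated by $X_0$, $W$, and $V$.

*Step 1: Escape along the spiral.* Identify $x$ with $e^\Delta x$, and let $\mathcal U$ be a small compact neighborhood of the periodic orbit. Solutions of (D.1) that start in $\mathcal U$ stay near the orbit and converge to it uniformly. By continuity, they multiply $|x|$ by at least $e^{\Delta/2}$ in each period $T_0$. Hence there are $T,c>0$ such that the time-$T$ flow maps $\mathcal U$ into its interior, with

$$
|x_T|\ge3|x_0|,\qquad |x_t|\ge3c|x_0|\quad\text{for }t\le T.
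$$

We claim that there are $\delta_1\in(0,c)$ and $r_0$ with the following property. Suppose that $(\widehat X_{t_0},P_{t_0})\in\mathcal U$, that $r=|\widehat X_{t_0}|\ge r_0$, and that

$$
Z(t_0):=\sup_{t_0\le t\le t_0+T}\big(|X_t|+|N_t-N_{t_0}|\big)\le\delta_1r.
$$

Then $|\widehat X_t|\ge2cr$ on $[t_0,t_0+T]$, and at time $t_0+T$ the filter is in $\mathcal U$ with $|\widehat X_{t_0+T}|\ge2r$.

To see this, divide $\widehat X$ by the power of $e^\Delta$ nearest to $r$. The rescaled filter starts in a fixed compact set. By (D.4), it solves the integral form of (D.1) with an error $O(\delta_1+1/r_0)$ for as long as it remains near the exact solution. Grönwall's inequality proves the claim for small $\delta_1$ and large $r_0$.

Now suppose also that $|X_{t_0}|\le1$. Since $f$ is contractive and Lipschitz and $P_t\in\mathcal K$, we have $\mathbb E[Z(t_0+iT)^2\mid\mathcal F_{t_0}]\le C$ for all $i\ge0$. After increasing $r_0$, Chebyshev's inequality gives

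$$
\mathbb P\big[Z(t_0+iT)\le\delta_12^ir_0\ \text{ for all }i\ge0\mid\mathcal F_{t_0}\big]\ge1-\sum_{i\ge0}\frac{C}{(\delta_12^ir_0)^2}\ge\frac12.
$$

On this event the claim can be iterated, and $|E_t|\ge c2^ir_0$ on the $i$th interval. So the event

$$
\mathcal D=\Big\{|\widehat X_t|\to\infty\ \text{ and }\ \liminf_{t\to\infty}t^{-1}\log|E_t|\ge T^{-1}\log2\Big\}
$$

satisfies

$$
\mathbb P(\mathcal D\mid\mathcal F_{t_0})\ge\tfrac12\quad\text{on}\quad\big\{(\widehat X_{t_0},P_{t_0})\in\mathcal U,\ |\widehat X_{t_0}|\ge r_0,\ |X_{t_0}|\le1\big\}. \tag{D.5}
$$

*Step 2: Reaching the spiral.* Consider the Riccati equation with the prescribed periodic coefficient $J_t=J_{f_\infty}(x_t^*)$. For two solutions $P$ and $\tilde P$,

$$
\partial_t(P-\tilde P)=(J_t-PS)(P-\tilde P)+(P-\tilde P)(J_t-\tilde PS)^{\mathsf T}.
$$

Solutions that start in a compact set of positive-definite matrices have uniform upper and lower bounds, as above. Thus $z^{\mathsf T}P_t^{-1}z$ decays exponentially along $\partial_tz=(J_t-P_tS)z$, and likewise for $\tilde P$. It follows that $P_t-P_t^*\to0$ uniformly over initial values in $\mathcal K$.

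Fix $\varrho>0$, and suppose that $|X_t|+|\widehat X_t|\le\varrho$ at a given time $t$. Define a reference path in $\mathbb R^4$ that moves linearly from $(X_t,\widehat X_t)$ to $(0,x^*_{t_1})$ in unit time and then follows $(0,x^*_{t_1+s})$ for $0\le s\le T_1$. Here $t_1$ is a multiple of $T_0$.

Suppose that $(X,\widehat X)$ stays within distance one of this path. By (D.3) and (D.4), the coefficient $F$ differs from $J_s$ by $O(1/|x^*_{t_1}|)$ on the second part of the path. Choose first $T_1$ and then $t_1$ large. The preceding paragraph and Grönwall's inequality then show that the event in (D.5) occurs at $t_0=t+1+T_1$.

The probability of following the path is bounded below by a standard support argument. Let $z$ be the difference between $(X,\widehat X)$ and the path. It starts at zero, and its drift is bounded while $|z|\le1$. Its diffusion matrix is bounded and uniformly positive-definite, because $H$ is invertible and $P\in\mathcal K$. With $w=1-|z|^2$, Itô's formula shows that the drift of $w^2$ is at least

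$$
-C_1w+C_2(1-w)\ge-C_3w^2
$$

for positive constants that do not depend on $t$. Hence $e^{C_3s}w^2$, with $s$ the elapsed time and stopped when $|z|=1$, is a submartingale starting at one. The process therefore follows the path with conditional probability at least $e^{-C_3(1+T_1)}$.

Together with (D.5), this gives a constant $c(\varrho)>0$ such that, for every $t\ge0$,

$$
\mathbb P(\mathcal D\mid\mathcal F_t)\ge c(\varrho)\quad\text{on}\quad\mathcal A_t:=\{|X_t|+|\widehat X_t|\le\varrho\}. \tag{D.6}
$$

*Step 3: Conclusion.* Taking $t=0$ and $\varrho$ large in (D.6) gives $\mathbb P(\mathcal D)>0$. This is claim 3.

By martingale convergence, $\mathbb P(\mathcal D\mid\mathcal F_t)\to1_{\mathcal D}$ in probability. So (D.6) implies $\mathbb P(\mathcal A_t\setminus\mathcal D)\to0$. Also $\mathbb P(\mathcal A_t\cap\mathcal D)\to0$, since $|\widehat X_t|\to\infty$ on $\mathcal D$. As $\varrho$ was arbitrary, $|X_t|+|\widehat X_t|\to\infty$ in probability. The signal has bounded second moments, and claim 2 follows. ∎

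## References

[1] J. S. Baras, A. Bensoussan, and M. R. James, *Dynamic observers as asymptotic limits of recursive filters: Special cases*, SIAM J. Appl. Math., 48 (1988), pp. 1147–1158.

[2] J. Bolte, A. Daniilidis, and A. Lewis, *Tame functions are semismooth*, Math. Program., 117 (2009), pp. 5–19.

[3] S. Bonnabel and J.-J. Slotine, *A contraction theory-based analysis of the stability of the deterministic extended Kalman filter*, IEEE Trans. Automat. Control, 60 (2015), pp. 565–569.

[4] P. Del Moral and M. Gerber, *A perturbation theory for Feynman–Kac models and their particle interpretations*, arXiv:2610.21587, 2026.

[5] P. Del Moral, A. Kurtzmann, and J. Tugaut, *On the stability and the concentration of extended Kalman–Bucy filters*, Electron. J. Probab., 23 (2018), pp. 1–30.

[6] J. J. Deyst and C. F. Price, *Conditions for asymptotic stability of the discrete minimum-variance linear estimator*, IEEE Trans. Automat. Control, 13 (1968), pp. 702–705.

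[7] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[8] L. van den Dries, A. Macintyre, and D. Marker, *The elementary theory of restricted analytic fields with exponentiation*, Ann. of Math., 140 (1994), pp. 183–205.

[9] T. Karvonen, S. Bonnabel, E. Moulines, and S. Särkkä, *On stability of a class of filters for non-linear stochastic systems*, SIAM J. Control Optim., 58 (2020); arXiv:1809.05667.

[10] D. Kelly, A. J. Majda, and X. T. Tong, *Concrete ensemble Kalman filters with rigorous catastrophic filter divergence*, Proc. Natl. Acad. Sci. USA, 112 (2015), pp. 10589–10594.

[11] A. J. Krener, *The convergence of the extended Kalman filter*, in Directions in Mathematical Systems Theory and Optimization, Springer, 2003, pp. 173–182.

[12] K. Reif, S. Günther, E. Yaz, and R. Unbehauen, *Stochastic stability of the discrete-time extended Kalman filter*, IEEE Trans. Automat. Control, 44 (1999), pp. 714–728.

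[13] K. Reif, S. Günther, E. Yaz, and R. Unbehauen, *Stochastic stability of the continuous-time extended Kalman filter*, IEE Proc. Control Theory Appl., 147 (2000), pp. 45–52.

[14] M. G. Safonov and M. Athans, *Robustness and computational aspects of nonlinear stochastic estimators and regulators*, IEEE Trans. Automat. Control, 23 (1978), pp. 717–725.

[15] D. Sanz-Alonso and N. Waniorek, *Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems*, arXiv:2412.14318, 2024.

[16] X. T. Tong, A. J. Majda, and D. Kelly, *Nonlinear stability and ergodicity of ensemble based Kalman filters*, Nonlinearity, 29 (2016), pp. 657–691.

[17] J. de Wiljes, S. Reich, and W. Stannat, *Long-time stability and accuracy of the ensemble Kalman–Bucy filter for fully observed processes and small measurement noise*, SIAM J. Appl. Dyn. Syst., 17 (2018), pp. 1152–1181.

[18] K. Xiong, H. Y. Zhang, and C. W. Chan, *Performance evaluation of UKF-based nonlinear filtering*, Automatica, 42 (2006), pp. 261–270.
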